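# Breaking the Square-Root Law: The Value of Coordinating Inventory and Recommendation on Substitution Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that replenishes with lead time $L$ and recommends without regard to inventory pays a cost of order $\sqrt L$ per product. This paper determines how far coordination lowers that cost. We study the inventory–recommendation model of Jiang et al. (2025), with softmax choice, decaying purchase willingness, and bounded, costly recommendations, when each customer considers only a few products. Suppose that $N$ products of comparable demand form a connected network whose links each carry about $m$ customers, and let $K=1+\log\min\{N,L+1\}$. On every such network, an explicit policy attains a long-run cost per product of order at most
$$\sqrt{m(L+1)/N}+\sqrt{mK}+K.$$
On the long chain, no policy improves on this order, for any $m$, $N$, and $L$. In a large assortment, coordination therefore makes the cost of lead time at most logarithmic. We also study arbitrary substitution strengths and demand variances under a linear demand response. There, a convex program gives the optimal cost within a constant factor, together with a linear policy whose approximation ratio is independent of the network, the number of products, and the lead time.

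## 1. Introduction

Safety stock protects a firm against the demand that arrives while an order is in transit. Its cost grows as the square root of the lead time, and this law guides decisions on sourcing, transportation, and product variety. Digital platforms have a second instrument. A recommendation acts immediately and can move demand from a scarce product to a plentiful substitute. Jiang et al. (2025) train reinforcement learning (RL) agents to use both instruments and report large gains over separate departments, mostly through lower inventory cost. They expect the gains to increase with scale. Their structural analysis covers two products in one period and one product over two periods, so the size of the gain and the form of a near-optimal policy remain open.

It is not evident that the gain survives in a large assortment. A customer considers only a few products, and a recommendation changes her choice only partly. An imbalance between distant parts of the catalog must pass through many intermediate products, and each step is costly and limited in size.

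We show that coordination nevertheless changes the scaling law. Link two products when they share a segment of $m$ customers. For an assortment with $N>L\ge2$ and $m\ge\log L$, our results are as follows.

| Setting | Optimal cost per product |
|---|---|
| No coordination | $\Theta(\sqrt{mL})$ |
| Coordination, any connected network | $O(\sqrt{m\log L})$ |
| Coordination, long chain | $\Theta(\sqrt{m\log L})$ |
| Coordination, square grid | $\Theta(\sqrt m)$ |

In thinner markets the limit on persuasion binds, and the cost on the chain is $\Theta(\log L)$.

The paper makes three contributions. First, it establishes the worst-case cost of a coordinated system, with matching bounds in all three scale parameters (Theorems 1 and 2). Second, it gives a policy attaining this cost, which solves a convex program each period to correct imbalances at all scales together. Third, under a linear demand response, it gives a constant-factor optimal policy for each individual network, however heterogeneous (Theorem 3). This last result also covers joint pricing and inventory control of substitutable products with lead times.

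Section 2 reviews related work. Section 3 presents the model and the scaling law, and Section 4 constructs the policy. Section 5 treats heterogeneous networks, and Section 6 concludes. Proofs appear in the appendix.

## 2. Literature Review

Three streams of research are relevant.

**Coordinating inventory and demand.** Joint pricing and replenishment is well understood for one product without a lead time (Federgruen and Heching 1999). With a lead time, Bernstein et al. (2016) develop a heuristic, and Chen et al. (2024) prove that constant orders combined with dynamic prices are asymptotically optimal, both for one product. Lei et al. (2024) and Bai et al. (2025) combine stocking with dynamic prices or assortments over a finite selling horizon. Demirezen and Kumar (2016) study inventory-aware recommendation. Our model is taken from Jiang et al. (2025). To our knowledge, this literature contains neither the logarithmic law nor a constant-factor guarantee that is uniform over substitution networks and lead times.

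**Pooling, flexibility, and load balancing.** Eppen (1979) quantifies the value of pooling, and Jordan and Graves (1995) show that a long chain captures much of the value of full flexibility. Steering customers between linked products resembles graphical balanced allocation (Peres et al. 2015). In that problem, Bansal and Feldheim (2022) obtain a polylogarithmic maximum gap on bounded-degree regular graphs by balancing a hierarchy of vertex sets. Okechukwu (2026a, b) gives lower bounds for local rules and further bounds on the gap, and Dwivedi et al. (2019) use Haar coefficients for online balancing. We borrow the idea of balancing at every scale from this work. A sharp inventory bound requires the scales to share one recommendation budget, because dividing the budget among them loses a power of the logarithm. Our quartic wavelet potential achieves this sharing.

**Optimal matching.** The rate $\sqrt{\log}$ is that of planar random matching (Ajtai et al. 1984). Our thin-market rate parallels Shor's matching theorem, in which displacement along one coordinate is bounded (Shor 1991, Talagrand 2021). Shor (1986) and Kanoria (2021) treat time as an additional matching dimension, and we use the same viewpoint. Our lower bounds follow Ambrosio et al. (2019) and Bobkov and Ledoux (2021) in truncating the solution of a Poisson equation. We use an order-preserving truncation. In Theorem 3 it acts only along time, which is why no geometric assumption on the network is needed.

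## 3. Theoretical Model and Insights

A platform sells $N\ge2$ products to $M$ repeat customers. Superscripts $i$ and $j$ index products and customers, and subscripts index periods. Given a recommendation intensity $\alpha_t^{i,j}\in[0,1]$, purchase willingness evolves as
$$R_t^{i,j}=\eta R_{t-1}^{i,j}+(\bar R-\eta R_{t-1}^{i,j})\alpha_t^{i,j},\qquad R_0^{i,j}=0, \tag{1}$$
where $\eta\in(0,1)$ and $\bar R>0$. Customer $j$ has a baseline choice distribution $(\pi^{i,j})_i$, whose support $C^j$ is her consideration set. In each period, customers independently visit with probability $\nu\in(0,1)$. Each visitor independently buys one unit, choosing product $i$ with probability
$$\gamma_t^{i,j}=\frac{\pi^{i,j}\exp(R_t^{i,j})}{\sum_{i'}\pi^{i',j}\exp(R_t^{i',j})}. \tag{2}$$
This is an instance of the general demand model of Jiang et al. (2025). Let $D_t$ be the demand vector and $\mu^i=\nu\sum_j\pi^{i,j}$ the baseline mean demand.

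A policy chooses intensities $\alpha_t$ and orders $q_t\in\mathbb R_+^N$ from the history $\mathcal F_{t-1}$, which includes any randomization. Unmet demand is backlogged, so net inventory satisfies
$$X_t=X_{t-1}+q_{t-L}-D_t, \tag{3}$$
with $X_0=0$ and $q_t=\mu$ for $t\le0$. Products have a common margin, and recommendations do not change total demand. We therefore measure performance by the long-run cost per product,
$$J=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N\mathbb E\Big[h[X_t^i]^++b[-X_t^i]^++r\sum_j\alpha_t^{i,j}\Big], \tag{4}$$
where $h,b,r>0$. Let $J^*$ be the infimum of $J$ over all policies. Let $J^{\rm silo}$ be the infimum when the recommendation schedule is fixed in advance and only orders respond to events.

**Assumption 1.** *There are $\kappa\ge1$ and an integer $m\ge1$ such that:*

*(a) $\pi^{i,j}\ge1/\kappa$ for $i\in C^j$, and at most $\kappa m$ customers consider any one product;*

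*(b) the substitution network, which links two products when at least $m$ customers consider both, is connected.*

It follows that $|C^j|\le\kappa$, that degrees in the network are at most $\kappa^2$, and that $\nu m/\kappa\le\mu^i\le\kappa m$. Throughout,
$$n=L+1,\qquad K=1+\log\min\{N,n\}.$$
In Sections 3 and 4, the constants in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $(\kappa,\nu,\eta,\bar R,h,b,r)$.

### 3.1. Cross-Product Pooling: A Logarithmic Law

We begin with the classical benchmark and two costs that no policy avoids.

**Proposition 1.** *Under Assumption 1, $J^{\rm silo}\asymp\sqrt{mn}$ and $J^*\gtrsim\sqrt m+\sqrt{mn/N}$.*

The term $\sqrt m$ is the cost with zero lead time. The term $\sqrt{mn/N}$ is the cost when all products are merged into one. Connectivity alone brings the platform within a logarithmic factor of their sum.

**Theorem 1 (Logarithmic Law).** *Under Assumption 1, for all $m$, $N$, and $L$, the policy of Section 4 satisfies*
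$$J\lesssim\sqrt{mn/N}+\sqrt{mK}+K. \tag{5}$$

Together, these results show in what sense the benefit of coordination grows with scale.

**Corollary 1.** *Under Assumption 1,*
$$K^{-1}\sqrt{\min\{N,n\}}\ \lesssim\ J^{\rm silo}/J^*\ \lesssim\ \sqrt{\min\{N,n\}}.$$

The cost ratio thus tends to infinity exactly when both the assortment and the lead time do. Adding customers alone does not make it diverge.

### 3.2. Intertemporal Limits: The Long Chain

In the *long chain*, $N\ge3$ products lie on a cycle. Segment $i$ consists of $m$ customers whose baseline probabilities are $1/2$ on each of products $i$ and $i+1$. Assumption 1 holds with $\kappa=2$.

**Theorem 2 (Sharpness).** *On the long chain, for all $m$, $N$, and $L$,*
$$J^*\asymp\sqrt{mn/N}+\sqrt{mK}+K.$$

The long chain is therefore a worst connected network, up to constants. The term $\sqrt{mK}$ reflects the trade-off between stock and recommendation spending. The term $K$ arises because a link has only $m$ customers to steer, and it remains even if recommendations are free.

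## 4. A Multi-Timescale Coordination Policy

We first convert recommendations into demand flows and then choose these flows to balance inventory.

### 4.1. Steering Demand Through Willingness

A *flow* of size $u$ from product $i$ to a linked product $i'$ lowers the conditional mean demand of $i$ by $u$ and raises that of $i'$ by $u$. Although willingness carries over between periods, flows can be reset in every period.

**Lemma 1.** *There is a constant $\delta>0$ with the following property. If $\theta\le\delta m$, any history-dependent flows of absolute size at most $\theta$ per link can be implemented exactly, at a recommendation cost $\lesssim\theta$ per product and period.*

### 4.2. Pooled Ordering and Multi-Scale Recommendation

Let $\xi_t=D_t-\mathbb E[D_t\mid\mathcal F_{t-1}]$ be the demand surprise, with $\xi_t=0$ for $t\le0$. Fix $0<\theta\le\delta m/2$. The policy has four components.

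1. **Groups.** Cut a spanning tree of the network into disjoint subtrees, each with between $\min\{N,n\}$ and $(\kappa^2+1)\min\{N,n\}$ products. Each group $\mathcal G$ is managed separately. A superscript $\mathcal G$ denotes a sum over the group.

2. **Orders.** Order $q_t^i=(\mu^i/\mu^{\mathcal G})D_{t-1}^{\mathcal G}$, where $D_0=\mu$. This leaves the relative surprises $\hat\xi_t^i=\xi_t^i-(\mu^i/\mu^{\mathcal G})\xi_t^{\mathcal G}$ to be corrected by recommendation.

3. **State.** Walk around the group's tree, crossing each link twice. Insert pauses so that the closed walk has $H=2^k$ slots, with $2|\mathcal G|\le H<4|\mathcal G|$. Give each product one home slot among those it occupies. A vector $u\in\mathbb R^H$ prescribes a flow $u(e)$ from the product in slot $e$ to the product in slot $e+1$, with no action at a pause. Write $\nabla u(e)=u(e)-u(e-1)$. Let $\zeta_t$ be the zero-sum vector for which $\nabla\zeta_t$ equals $\hat\xi_t^i$ at the home slot of $i$ and zero elsewhere. It exists because $\hat\xi_t^{\mathcal G}=0$. Maintain
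$$Z_t=Z_{t-1}+u_t-\zeta_t,\qquad Z_0=0.$$

4. **Recommendations.** Let $w_Q$ be the orthonormal discrete Meyer wavelets of Lemma EC.3, indexed by the dyadic blocks $Q$ of $2,4,\dots,H$ slots. Implement the minimum-norm solution of
$$u_t\in\arg\min_{\|u\|_\infty\le\theta}V(Z_{t-1}+u),\qquad V(Z)=\frac14\sum_Q\Big(\frac{\langle Z,w_Q\rangle}{|Q|}\Big)^4. \tag{6}$$

**Proposition 2.** *This policy satisfies $J\lesssim\theta+mK/\theta+\sqrt{mn/N}$.*

Theorem 1 follows by taking $\theta=\min\{\sqrt{mK},\delta m/2\}$.

Each wavelet coefficient measures an imbalance at one location and scale. Recommendation handles the scales up to the lead time, and replenishment handles the group total. The fourth power in (6) lets us bound mean-square inventory even though the flows are capped.

### 4.3. Richer Substitution

A second dimension of substitution removes the logarithm.

**Proposition 3.** *Suppose that Assumption 1 holds and that the network contains a spanning square grid whose side is a power of two. Then $J^*\asymp\sqrt m+\sqrt{mn/N}$.*

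For such an assortment, any lead time up to $N$ costs only a constant factor more than immediate delivery.

## 5. Near-Optimal Coordination on Heterogeneous Networks

Theorem 1 is sharp in the worst case. To obtain a guarantee for each individual network, we now use a linear demand response. Inventory still follows (3), but
$$D_t=\mu+\Delta z_t+\xi_t. \tag{7}$$
The promotion vector $z_t$ is chosen from $\mathcal F_{t-1}$ and costs $z_t^\top\Delta z_t$. Here $\Delta$ is any symmetric matrix with nonpositive off-diagonal entries and nonnegative row sums. The shocks $\xi_t^i$ are independent across products and periods. They have mean zero, variances $\sigma_i^2>0$, and fourth moments at most $\beta\sigma_i^4$. Orders and promotions are unrestricted in sign.

This model has two interpretations. In the first, a flow $u$ between $i$ and $i'$ costs $u^2/|\Delta_{ii'}|$, and positive row sums represent links to the no-purchase option. The cheapest flows producing the shift $\Delta z$ then cost $z^\top\Delta z$. In the second, demand is linear in prices, $z$ is a markdown from the optimal static prices, and $z^\top\Delta z$ is the margin lost.

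Let $\mathcal J$ be the long-run total of holding, backlog, and promotion costs per period, and let $\mathcal J^*$ be its infimum. Choose the monetary unit so that $\max\{h,b\}=1$. Constants in this section depend only on $b/h$ and $\beta$.

For $S=\operatorname{diag}(s)$ with $s>0$, and $\omega_l=4\sin^2\frac{\pi l}{2(n+1)}$, define
$$g_i(s)=\frac1n\sum_{l=1}^n\big[(\omega_lS+\Delta)^{-1}\big]_{ii},\qquad \Lambda=\min_{s\ge\sigma}\sum_{i=1}^N\big(s_i+\sigma_i^2g_i(s)\big). \tag{8}$$
This is a convex program. By Schur complements, it is a semidefinite program of size polynomial in $N$ and $L$. At a minimizer, put $A=S^{-1/2}\Delta S^{-1/2}$ and $\Phi=S^{1/2}(I+A^{1/2})^{-1}S^{-1/2}$. Consider the policy
$$z_t=S^{-1/2}(A^{1/2}+A)^\dagger S^{-1/2}X_{t-1},\qquad q_t=\mu+\Phi^{L+1}\xi_{t-1}, \tag{9}$$
where $\dagger$ denotes the pseudoinverse and $\xi_t=0$ for $t\le0$.

**Theorem 3 (Constant-Factor Optimality).** *For every $N$, $L$, $\Delta$, and $\sigma$, we have $\mathcal J^*\asymp\Lambda$, and policy (9) satisfies $\mathcal J\lesssim\mathcal J^*$.*

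Linear rules and mode-by-mode control are classical for quadratic costs (Holt et al. 1960, Bamieh et al. 2002). Theorem 3 shows that, with the weights in (8), such a rule competes with all nonlinear policies under piecewise-linear inventory costs. If shocks are bounded and mean demands are large enough, (9) keeps orders and demands nonnegative, so the guarantee also holds under those constraints.

Under (9), a mode of $A$ with eigenvalue $x$ is corrected over about $1+x^{-1/2}$ periods. Orders remove whatever remains after one lead time. A simpler rule would promote each product in proportion to its own excess stock, but this corrects broad imbalances too slowly.

**Proposition 4.** *Let $\Delta$ be the Laplacian of a cycle with $N\ge\max\{3,n\}$, and let $\sigma_i=1$. Then $\mathcal J^*/N\asymp K^{2/3}$. In contrast, every rule $z_t=\rho(X_{t-1}-x^0)$, with any gain $\rho\in\mathbb R$, target $x^0$, and replenishment policy, has $\mathcal J/N\gtrsim n^{1/4}$.*

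## 6. Conclusions

In a large connected assortment, coordinating recommendation with replenishment reduces the cost of lead time from a square root to at most a logarithm. The long chain shows that our bound is exact in order, and the linear model admits a constant-factor policy on every network. These policies also give benchmarks against which RL agents can be measured.

The analysis assumes known demand parameters and backlogging, and we have not optimized the constants. Theorem 1 requires equal margins and comparable demands. Theorem 3 allows heterogeneous demand but omits saturation and carry-over. A constant-factor policy for each individual network under the bounded softmax response remains open.

# Appendix

## EC.1. Proofs for Section 3

We use two elementary facts. For a centered random variable $W$ and a constant $c$, the bound $|c|\le\mathbb E|W-c|$ and Hölder's inequality give
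$$\mathbb E|W-c|\ge\tfrac12\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{2(\mathbb EW^4)^{1/2}}. \tag{EC.1}$$
If $W$ has variance $v$ and is a sum of independent centered terms bounded by $B$, then
$$\mathbb EW^4\le3v^2+B^2v. \tag{EC.2}$$

A *window* consists of $n$ consecutive periods, relabeled $1,\dots,n$. All orders arriving in a window are determined by the history $\mathcal F_0$ at its start. In lower bounds we consider only policies of finite cost.

**Proof of Proposition 1.** A customer who considers product $i$ buys it with probability in $[\nu e^{-\bar R}/\kappa,\nu]$. Under a fixed schedule, the product's demand over a window is thus a sum of independent indicators, independent of $\mathcal F_0$, with variance $\asymp mn$. Conditioning on $\mathcal F_0$ and applying (EC.1)–(EC.2) gives $\mathbb E|X_n^i|\gtrsim\sqrt{mn}$. The policy $\alpha\equiv0$, $q_t=D_{t-1}$ attains this order.

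For an arbitrary policy, the same argument over one period gives $\mathbb E|X_t^i|\gtrsim\sqrt m$. Total demand over a window is Binomial$(Mn,\nu)$ and independent of $\mathcal F_0$, with $M\ge Nm/\kappa$. Hence $\mathbb E\|X_n\|_1\gtrsim\sqrt{Nmn}$. ∎

Theorem 1 follows from Proposition 2, which is proved in Section EC.2. Corollary 1 follows by dividing the bounds. Theorems 2 and 3 rest on the next two lemmas.

**Lemma EC.1.** *Consider real functions on a cycle, possibly with one pinned vertex at which all functions vanish. Let $P$ be the Euclidean projection onto the functions whose increments along edges are at most $\lambda$ in absolute value.*

*(a) $P$ preserves order, fixes $0$, and is nonexpansive in the Euclidean norm. Without a pinned vertex, it is also nonexpansive in the maximum norm.*

*(b) $Pf$ differs from $f$ at no more than $2\lambda^{-2}\sum_v(f(v)-f(v-1))^2$ vertices.*

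**Proof.** (a) The feasible set is closed and convex and contains $0$. This gives $P0=0$ and Euclidean nonexpansiveness. Let $f\le f'$, $p=Pf$, and $p'=Pf'$. The functions $p\wedge p'$ and $p\vee p'$ are feasible, and a coordinatewise comparison gives
$$\|p\wedge p'-f\|^2+\|p\vee p'-f'\|^2\le\|p-f\|^2+\|p'-f'\|^2.$$
Uniqueness of projections forces $p\wedge p'=p$. Without a pinned vertex, $P$ also commutes with adding constants, which yields the maximum-norm claim.

(b) Let $p=Pf$. The optimality conditions give a multiplier $\chi_v$ on each edge $(v-1,v)$ such that $f(v)-p(v)=\chi_v-\chi_{v+1}$ at unpinned vertices. Moreover, $p(v)-p(v-1)=\lambda\operatorname{sign}\chi_v$ whenever $\chi_v\ne0$.

Consider a maximal run of $d$ edges with positive multipliers. It is not the whole cycle, because the increments of $p$ sum to zero. We have $f\le p$ at its first vertex and $f\ge p$ at its last, including when either is pinned. Thus $f$ rises by at least $\lambda d$ along the run, and its squared increments there sum to at least $\lambda^2d$. Negative runs are symmetric. The runs are edge-disjoint, and each vertex with $f\ne p$ touches one of their edges. ∎

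For vectors indexed by a window, set $f_0=f_{n+1}=0$. Define the symmetric $n\times n$ matrix $\Omega$ by $f^\top\Omega f=\sum_{t=0}^n(f_{t+1}-f_t)^2$. Its eigenvalues are the numbers $\omega_l$ in (8), and its unit eigenvectors have entries $\sqrt{2/(n+1)}\sin\frac{\pi lt}{n+1}$.

For $S$ and $\Delta$ as in Section 5, let
$$G=(S\otimes\Omega+\Delta\otimes I)^{-1}.$$
This is the inverse of a positive definite matrix with nonpositive off-diagonal entries, so all its entries are nonnegative. Expanding in the eigenvectors of $\Omega$ shows that the diagonal entries $G_{(i,t),(i,t)}$ average to $g_i$ over $t$ and are each at most $2g_i$.

We also need the estimate
$$\tau(x):=\frac1n\sum_{l=1}^n\frac1{\omega_l+x}\asymp\min\{n,x^{-1/2}\},\qquad0\le x\le4. \tag{EC.3}$$
It follows from $(l/n)^2\le\omega_l\le(\pi l/n)^2$. For the upper bound, sum $n/(l^2+n^2x)$ over $l\ge1$. For the lower bound, keep the terms with $l\le\max\{1,\lceil n\sqrt x/2\rceil\}$.

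**Lemma EC.2.** *Suppose that $X_t-X_{t-1}=o_t+v_t-\xi_t$ in a window, where each $o_t$ is $\mathcal F_0$-measurable and all terms are integrable. Suppose that the $\xi_t^i$ are independent of each other and of $\mathcal F_0$, and are centered, with variances $\sigma_i^2$ and fourth moments at most $\beta\sigma_i^4$. Let $f=aG\xi$ with $a>0$, and let $\psi$ be a continuous order-preserving function of $f$. Assume that for every $i$,*
$$|\psi_{t+1}^i-\psi_t^i|\le1\quad(0\le t\le n),\qquad\sum_{t=1}^n\mathbb P(\psi_t^i\ne f_t^i)\le\frac n{64\beta}.$$
*Then, with $\bar\psi=\psi-\mathbb E\psi$,*
$$\frac{an}2\sum_i\sigma_i^2g_i\le2\sum_{t=0}^n\mathbb E\|X_t\|_1+\sum_{t=1}^n\mathbb E\langle v_t,\bar\psi_t\rangle. \tag{EC.4}$$

**Proof.** **We first show that $\psi$ remains correlated with the shocks.** Fix $x=(i,t)$ and put $\varepsilon_x=\mathbb P(\psi_x\ne f_x)$. Resample $\xi_x$ independently, and denote the resulting quantities by primes. Then
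$$2\,\mathbb E[\xi_x\psi_x]=\mathbb E[(\xi_x-\xi_x')(\psi_x-\psi_x')].$$
The integrand is nonnegative, because $G\ge0$ entrywise and $\psi$ preserves order. Outside an event of probability at most $2\varepsilon_x$, it equals $aG_{xx}(\xi_x-\xi_x')^2$. Since $\mathbb E(\xi_x-\xi_x')^4\le8\beta\sigma_i^4$, the Cauchy–Schwarz inequality gives
$$\mathbb E[\xi_x\psi_x]\ge a\sigma_i^2G_{xx}\big(1-2\sqrt{\beta\varepsilon_x}\big).$$
For each $i$, we have $G_{xx}\le2g_i$ and $\sum_t\sqrt{\beta\varepsilon_{(i,t)}}\le n/8$. Summing over $x$ shows that $\mathbb E\langle\xi,\psi\rangle$ is at least the left side of (EC.4).

**We next bound this correlation by the costs.** Summation by parts gives
$$\langle\xi,\bar\psi\rangle=\langle o,\bar\psi\rangle+\langle v,\bar\psi\rangle+\sum_{t=0}^n\langle X_t,\bar\psi_{t+1}-\bar\psi_t\rangle.$$
The first term on the right has mean zero, because $\bar\psi$ is centered and independent of $\mathcal F_0$. The time increments of $\bar\psi$ are bounded by $2$, and $\mathbb E\langle\xi,\bar\psi\rangle=\mathbb E\langle\xi,\psi\rangle$. Taking expectations completes the proof. ∎

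Below, $\epsilon=(128\beta)^{-1/2}$. The *time projection* applies Lemma EC.1 with $\lambda=1$ to each product's sequence $(f_t^i)_t$, identifying times $0$ and $n+1$ as the pinned vertex.

**Proof of Theorem 2.** By Theorem 1 and Proposition 1, it suffices to show that every policy has $J\gtrsim\sqrt{mK}+K$. Since $J\gtrsim\sqrt m$, we may assume that $K$ exceeds a large absolute constant.

**We first express demand through flows.** In this proof, let $\xi_t^i$ be the number of visitors from segment $i$, minus $\nu m$. These variables are independent, with variance $\sigma^2=m\nu(1-\nu)$, and we may take $\beta=3+1/(\nu(1-\nu))$. Let $u_t^i$ be the number of purchases of product $i+1$ by segment $i$, minus $\nu m/2$. Then
$$X_t^i-X_{t-1}^i=(q_{t-L}^i-\nu m)+(u_t^i-u_t^{i-1})-\xi_t^i.$$
Let $\bar x$ and $\bar u$ be the upper long-run averages of $\mathbb E|X_t^i|$ and $\mathbb E|u_t^i|$ over products and periods. With $j$ ranging over segment $i$, (2) gives
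$$\mathbb E|u_t^i|\le\sqrt m+\sum_j\mathbb E\big[R_t^{i,j}+R_t^{i+1,j}\big].$$
By (1), $\sum_{t\le T}R_t^{i,j}\le\frac{\bar R}{1-\eta}\sum_{t\le T}\alpha_t^{i,j}$. Also $|u_t^i|\le m$. Therefore
$$\bar x\lesssim J,\qquad\bar u\lesssim\sqrt m+J\lesssim J,\qquad\bar u\le m. \tag{EC.5}$$

**Next, we construct a test function.** Fix $\lambda\in[1,K]$. Take $S=I$, and let $\Delta$ be $\lambda^{-2}$ times the cycle Laplacian. That Laplacian has eigenvalues $x_j=4\sin^2(\pi j/N)$. All the $g_i$ equal a common value $g$, and (EC.3) gives
$$g=\frac1N\sum_{j=1}^N\tau(x_j/\lambda^2)\gtrsim\frac1N\sum_{j=1}^N\min\Big\{n,\frac{\lambda N}j\Big\}\ge\lambda\log\frac{\min\{N,n/\lambda\}}2\gtrsim\lambda K. \tag{EC.6}$$
Let $f=aG\xi$ with $a=\epsilon/(\sigma\sqrt g)$. Then
$$\mathbb E\Big[\sum_{i,t}(f_{t+1}^i-f_t^i)^2+\lambda^{-2}\sum_{i,t}(f_t^{i+1}-f_t^i)^2\Big]=a^2\sigma^2\operatorname{tr}G=\epsilon^2Nn.$$

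Apply the time projection to $f$. Then, in each period, project around the product cycle with bound $\lambda$, and call the result $\psi$. By Euclidean nonexpansiveness, the first projection does not increase the sum of squared increments across products. By maximum-norm nonexpansiveness, the second keeps all time increments bounded by $1$.

Lemma EC.1(b) now shows that the expected number of altered entries is at most $2\epsilon^2Nn$. By rotational symmetry, it is at most $n/(64\beta)$ for each product. Hence Lemma EC.2 applies with $v_t^i=u_t^i-u_t^{i-1}$.

**Finally, we choose $\lambda$.** Summation by parts around the cycle gives $\langle v_t,\bar\psi_t\rangle\le2\lambda\|u_t\|_1$. Average (EC.4) over consecutive windows, in which each $X_t$ appears at most twice. With (EC.6), we obtain a constant $c\in(0,1]$ such that
$$\bar x+\lambda\bar u\ge c\sqrt{m\lambda K}\qquad\text{for all }\lambda\in[1,K].$$
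Taking $\lambda=1$ and using (EC.5) gives $J\gtrsim\sqrt{mK}$.

Now let $\lambda=c^2K/(4m)$, which is at most $K$. If $\lambda<1$, then $K\lesssim\sqrt{mK}\lesssim J$. Otherwise $\bar u\le m$ gives $\bar x\ge c^2K/2-c^2K/4$, and again $J\gtrsim K$. ∎

## EC.2. Proofs for Section 4

**Proof of Lemma 1.** Set $\delta=\nu\min\{1,(1-\eta)\bar R\}/(4\kappa^2)$. For each link, select $m$ customers who consider both products. To realize a flow $u$, move $u/(\nu m)$ of each selected customer's choice probability along the link.

Each pair $(i,j)$ is affected by at most $\kappa$ links. The target probabilities therefore satisfy $|\gamma^{i,j}/\pi^{i,j}-1|\le\kappa^2\theta/(\nu m)\le1/4$ on $C^j$. Hence $\gamma^{i,j}\propto\pi^{i,j}e^{w^{i,j}}$ for some numbers
$$0\le w^{i,j}\le\bar w:=\frac{4\kappa^2\theta}{\nu m}\le(1-\eta)\bar R.$$
For $i\in C^j$, choose
$$R_t^{i,j}=\eta\max_{i'\in C^j}R_{t-1}^{i',j}+w^{i,j},$$
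and make no recommendation outside $C^j$. This value lies in $[\eta R_{t-1}^{i,j},\bar R]$, so it is attainable in (1). By (2), it produces the target probabilities.

A customer's willingness levels on $C^j$ always differ by at most $\bar w$. Thus $\alpha_t^{i,j}\le2\bar w/((1-\eta)\bar R)\lesssim\theta/m$. At most $\kappa m$ customers consider each product, which gives the cost bound. ∎

**Lemma EC.3.** *For $H=2^k$, the space $\mathbb R^H$ has an orthonormal basis consisting of a constant vector and one vector $w_Q$ for each dyadic block $Q$ of size $2,4,\dots,H$. The following hold with absolute constants.*

*(a) For all $Z$, $\|\nabla Z\|_2^2\lesssim\sum_Q\langle Z,w_Q\rangle^2/|Q|^2$. Moreover, $\langle Z,w_Q\rangle=\langle\nabla Z,\tilde w_Q\rangle$ for fixed vectors with $\|\tilde w_Q\|_2\lesssim|Q|$.*

*(b) For all $f$,*
$$\frac1H\sum_e\Big(\sum_{Q\ni e}\frac{\langle f,w_Q\rangle^2}{|Q|}\Big)^{1/3}\lesssim\Big(\frac{\|f\|_1}H\Big)^{2/3}.$$

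**Proof.** We use two standard results.

- Meyer's scaling function $\varphi$ and wavelet $\Psi$ are real Schwartz functions, and $\Psi$ contains only frequencies of absolute value in $[1/3,4/3]$ cycles per unit. After periodization on the unit circle, $\{\varphi_{k,e}\}_{0\le e<2^k}$ and $\{1\}\cup\{\Psi_{j,l}:0\le j<k,\ 0\le l<2^j\}$ are orthonormal bases of the same space (Daubechies 1992, Chapter 5 and Section 9.3).
- Suppose that an operator $\mathcal T$ is bounded from $L^2$ to $L^2(\ell^2)$ and that its kernel satisfies $\|\partial_y\mathcal K(x,y)\|_{\ell^2}\lesssim\operatorname{dist}(x,y)^{-2}$. Then the set where $\|\mathcal TF\|_{\ell^2}>v$ has measure $\lesssim\|F\|_{L^1}/v$. This is the vector-valued Calderón–Zygmund theorem (Stein 1970, Chapter II), which holds equally on the circle.

The map $Uf=\sum_ef(e)\varphi_{k,e}$ is an isometry. It turns the cyclic shift into translation by $1/H$, and $\|Uf\|_{L^1}\lesssim H^{-1/2}\|f\|_1$. Put $w_Q=U^{-1}\Psi_{j,l}$, where $Q$ is the $l$th block of size $H2^{-j}$. The remaining basis vector $U^{-1}1$ is shift-invariant and hence constant.

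(a) Every frequency $p$ of $\Psi_{j,l}$ satisfies $2^j/3\le|p|\le2^{j+2}/3\le2H/3$. At these frequencies, the symbol of $\nabla$ has modulus $2|\sin(\pi p/H)|\asymp1/|Q|$. Each frequency occurs at a bounded number of levels $j$, so Parseval's identity gives the first claim. Inverting the adjoint of $\nabla$ on the frequencies of $w_Q$ gives $\tilde w_Q$.

(b) Let $I_{j,l}=[l2^{-j},(l+1)2^{-j})$ and
$$\mathcal TF(x)=\big(2^{j/2}\mathbf 1_{I_{j,l}}(x)\langle F,\Psi_{j,l}\rangle\big)_{j<k,\,l}.$$
Bessel's inequality gives the $L^2$ bound. The kernel derivative has norm
$$\lesssim\sum_j4^j\big(1+2^j\operatorname{dist}(x,y)\big)^{-3}\lesssim\operatorname{dist}(x,y)^{-2}.$$
Apply the Calderón–Zygmund theorem to $F=Uf$. It shows that the fraction of slots with $\big(\sum_{Q\ni e}\langle f,w_Q\rangle^2/|Q|\big)^{1/2}>v$ is at most $\min\{1,C\|f\|_1/(Hv)\}$. Integrating against $\frac23v^{-1/3}\,dv$ proves (b). ∎

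**Proof of Proposition 2.** To form the groups, root a spanning tree and repeatedly remove a minimal descendant subtree with at least $\min\{N,n\}$ vertices. Each removed subtree has at most $\kappa^2\min\{N,n\}$ vertices. Attach any remainder to the last one removed. Each link carries a flow of at most $2\theta\le\delta m$, so Lemma 1 bounds the recommendation cost by a constant times $\theta$.

**We first relate inventory to the state.** Fix a group. Flows stay within groups, so $D_t^{\mathcal G}=\mu^{\mathcal G}+\xi_t^{\mathcal G}$. Summing (3) over time gives
$$X_t^i=\sum_{e\text{ occupied by }i}\nabla Z_t(e)-\frac{\mu^i}{\mu^{\mathcal G}}\sum_{s=t-L}^t\xi_s^{\mathcal G}. \tag{EC.7}$$

Given $\mathcal F_{t-1}$, customers act independently, and each buys at most one unit. For any vector $c$ supported on the group, Assumption 1 and (EC.2) therefore give
$$\mathbb E[\langle c,\xi_t\rangle^2\mid\mathcal F_{t-1}]\lesssim m\|c\|_2^2,\qquad\mathbb E[\langle c,\xi_t\rangle^4\mid\mathcal F_{t-1}]\lesssim m^2\|c\|_2^4. \tag{EC.8}$$
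The same bounds hold for $\hat\xi_t$. Indeed, replacing $\xi_t$ by $\hat\xi_t$ subtracts from $c$ its $\mu$-weighted mean on the group, and the weights $\mu^i$ are comparable.

By orthogonality of martingale differences, the last term of (EC.7) contributes $\lesssim\sqrt{mn/|\mathcal G|}\le\sqrt m+\sqrt{mn/N}$ per product. It remains to bound $\|\nabla Z_t\|_1/H$.

**Next, we bound the decrease in $V$ caused by recommendation.** Write
$$y_Q(Z)=\frac{\langle Z,w_Q\rangle}{|Q|},\qquad\mathcal E(Z)=\frac1H\sum_Qy_Q(Z)^2.$$
Let $Y_t=Z_{t-1}+u_t$ and $y_Q=y_Q(Y_t)$. The gradient of $V$ at $Y_t$ is $f=\sum_Qy_Q^3w_Q/|Q|$. First-order optimality in (6) gives $\langle f,u_t\rangle=-\theta\|f\|_1$. By convexity,
$$V(Y_t)\le V(Z_{t-1})-\theta\|f\|_1. \tag{EC.9}$$
Each slot lies in $k$ blocks, and $(y_Q^2/|Q|)^3=\langle f,w_Q\rangle^2/|Q|$. Hölder's inequality and Lemma EC.3(b) yield
$$\mathcal E(Y_t)=\frac1H\sum_e\sum_{Q\ni e}\frac{y_Q^2}{|Q|}\le\frac{k^{2/3}}H\sum_e\Big(\sum_{Q\ni e}\frac{\langle f,w_Q\rangle^2}{|Q|}\Big)^{1/3}\lesssim\Big(\frac{k\|f\|_1}H\Big)^{2/3}. \tag{EC.10}$$

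**We then bound the increase caused by demand.** By Lemma EC.3(a) and (EC.8), each $y_Q(\zeta_t)$ has conditional mean zero, second moment $\lesssim m$, and fourth moment $\lesssim m^2$. For a centered $W$ and a constant $y$,
$$\mathbb E(y-W)^4\le y^4+8y^2\,\mathbb EW^2+3\,\mathbb EW^4.$$
Sum this over $Q$ and combine it with (EC.9)–(EC.10). For constants $c,C>0$,
$$\frac1H\mathbb E\big[V(Z_t)-V(Z_{t-1})\mid\mathcal F_{t-1}\big]\le-\frac{c\theta}k\mathcal E(Y_t)^{3/2}+Cm\,\mathcal E(Y_t)+Cm^2.$$

**Finally, we average over time.** Let $\bar{\mathcal E}=T^{-1}\sum_{t\le T}\mathbb E\,\mathcal E(Y_t)$. Since $V\ge0$ and $V(Z_0)=0$, telescoping and Jensen's inequality give
$$\frac\theta k\,\bar{\mathcal E}^{3/2}\lesssim m\bar{\mathcal E}+m^2.$$
Thus either $\bar{\mathcal E}\le m$ or $\bar{\mathcal E}^{1/2}\lesssim mk/\theta$.

We also have $\mathbb E\,\mathcal E(Z_t)\le\mathbb E\,\mathcal E(Y_t)+Cm$, and Lemma EC.3(a) gives $\|\nabla Z_t\|_1/H\lesssim\mathcal E(Z_t)^{1/2}$. Therefore, for every $T$,
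$$\frac1T\sum_{t\le T}\frac{\mathbb E\|\nabla Z_t\|_1}H\lesssim\sqrt m+\frac{mk}\theta.$$
The proposition follows from $H\asymp|\mathcal G|$, $k\lesssim K$, and $\sqrt m\le\theta+mK/\theta$. ∎

**Proof of Proposition 3.** The lower bound is in Proposition 1. For the upper bound, treat all products as one group and use the orders of Section 4.2. Put
$$W_t^i=X_t^i+\frac{\mu^i}{\mu^{\mathcal G}}\sum_{s=t-L}^t\xi_s^{\mathcal G}.$$
The added term has expected absolute value $\lesssim\sqrt{mn/N}$. The vector $W_t$ sums to zero and changes only through the flows and $-\hat\xi_t$.

Bisect the grid recursively, alternating directions. For each resulting rectangle $Q$ with $|Q|\ge2$, let $\chi_Q$ equal $+1$ and $-1$ on its two halves and zero elsewhere. Put $y_Q=\langle W,\chi_Q\rangle$. The $\chi_Q$ form an orthogonal basis of the zero-sum vectors, so $\|W\|_1\le\sum_Q|y_Q|$.

Consider flows along the grid lines crossing the bisector of $Q$, with sizes rising linearly from zero at the boundary of $Q$ to a peak at the bisector. They change $W$ by a multiple of $\chi_Q$. Allow a peak of $c\sqrt m\,|Q|^{-1/4}$. For a small constant $c$, the total flow on each link is at most $\delta\sqrt m$, so Lemma 1 applies at a cost $\lesssim\sqrt m$.

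Use these flows to move each $y_Q$ toward zero by $d_Q\asymp\sqrt m\,|Q|^{1/4}$, stopping at zero. The resulting value $y_Q'$ satisfies $y_Q'^2\le y_Q^2-2d_Q|y_Q'|$. By (EC.8), demand then adds a centered term of variance $\lesssim m|Q|$. Telescoping shows that the time average of $\mathbb E|y_Q|$ is
$$\lesssim m|Q|/d_Q+\sqrt{m|Q|}\lesssim\sqrt m\,|Q|^{3/4}.$$
There are $N2^{-j}$ rectangles of size $2^j$, so the total is $\lesssim N\sqrt m$. ∎

## EC.3. Proofs for Section 5

**Proof of Theorem 3.** The objective in (8) is continuous and coercive, so a minimizer $s$ exists.

**We first bound the cost of the policy.** Under (9), $\Delta z_t=(I-\Phi)X_{t-1}$. Hence $X_t=\Phi X_{t-1}-\xi_t+\Phi^{L+1}\xi_{t-L-1}$, which gives
$$X_t=-\sum_{a=0}^L\Phi^a\xi_{t-a}.$$
By (EC.3), for all $x\ge0$,
$$\sum_{a=0}^L(1+\sqrt x)^{-2a}\le\min\{n,1+x^{-1/2}\}\lesssim1+\tau(x).$$
Apply this inequality to the eigenvalues of $A$. Since $\tau(A)_{ii}=s_ig_i$ and $s_i\ge\sigma_i$, the vector $Y_t=S^{-1/2}X_t$ satisfies
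$$\mathbb E\|Y_t\|_2^2\lesssim\sum_i\frac{\sigma_i^2}{s_i}\big(1+\tau(A)_{ii}\big)\le\Lambda.$$
Moreover, $\|X_t\|_1\le\sum_is_i+\|Y_t\|_2^2$. Diagonalizing $A$ also gives $z_t^\top\Delta z_t\le\|Y_{t-1}\|_2^2$. Thus $\mathcal J\lesssim\Lambda$.

**Next, we use the optimality of $s$.** In a window, let $\phi=G\xi$ and $\Gamma=\sum_i\sigma_i^2g_i$. Then
$$n\Gamma=\mathbb E\langle\xi,G\xi\rangle=\sum_is_i\,\mathbb E\big[(\phi^i)^\top\Omega\phi^i\big]+\sum_t\mathbb E\big[\phi_t^\top\Delta\phi_t\big]. \tag{EC.11}$$
Differentiating the matrix inverse shows that the derivative of the objective in (8) with respect to $s_i$ is $1-n^{-1}\mathbb E[(\phi^i)^\top\Omega\phi^i]$. Consequently,
$$\mathbb E\big[(\phi^i)^\top\Omega\phi^i\big]\le n,\quad\text{with equality if }s_i>\sigma_i. \tag{EC.12}$$
Together, (EC.11) and (EC.12) imply $\sum_is_i\le\sum_i\sigma_i+\Gamma$, and hence $\Lambda\le\sum_i\sigma_i+2\Gamma$. Applying (EC.1) over one period gives $\mathcal J^*\gtrsim\sum_i\sigma_i$. It remains to show that $\mathcal J^*\gtrsim\Gamma$.

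**Finally, we bound every policy from below.** Let $\psi$ be the time projection of $\epsilon\phi$. By (EC.12) and Lemma EC.1(b), each product has at most $2\epsilon^2n=n/(64\beta)$ altered entries in expectation. Thus Lemma EC.2 applies with $a=\epsilon$ and $v_t=-\Delta z_t$.

We have
$$\sum_t\psi_t^\top\Delta\psi_t=\sum_{i<i'}|\Delta_{ii'}|\,\|\psi^i-\psi^{i'}\|_2^2+\sum_i(\Delta\mathbf 1)_i\,\|\psi^i\|_2^2.$$
The time projection is nonexpansive and fixes $0$, so it does not increase this expression. Centering does not increase its expectation. By (EC.11) and $\epsilon\le1/4$,
$$\sum_t\mathbb E\big[\bar\psi_t^\top\Delta\bar\psi_t\big]\le\epsilon^2n\Gamma\le\frac{\epsilon n\Gamma}4.$$
Substituting $-\langle\Delta z_t,\bar\psi_t\rangle\le\bar\psi_t^\top\Delta\bar\psi_t+\frac14z_t^\top\Delta z_t$ into (EC.4) gives
$$\frac{\epsilon n\Gamma}4\le2\sum_{t=0}^n\mathbb E\|X_t\|_1+\frac14\sum_{t=1}^n\mathbb E\big[z_t^\top\Delta z_t\big].$$
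Averaging over consecutive windows yields $\Gamma\lesssim\mathcal J$ for every policy. ∎

**Proof of Proposition 4.** By convexity and symmetry, (8) has a minimizer whose coordinates all equal some $s\ge1$. The objective per product is
$$s+\frac1{sN}\sum_{j=1}^N\tau(x_j/s),\qquad x_j=4\sin^2(\pi j/N).$$
By (EC.3) and $N\ge n$, this is $\lesssim s+K/\sqrt s$. For large $K$ and $s\le K$, (EC.6) with $\lambda=\sqrt s$ gives the matching lower bound. For $s>K$ the objective exceeds $K$, and it is always at least $1$. Its minimum is therefore $\asymp K^{2/3}$, and Theorem 3 gives the first claim.

Under the proportional rule, $X_n$ equals an $\mathcal F_0$-measurable vector minus $\sum_{a=0}^L(I-\rho\Delta)^a\xi_{n-a}$. Each coordinate of this sum has variance
$$v=\frac1N\sum_{j=1}^N\sum_{a=0}^L(1-\rho x_j)^{2a}$$
and fourth moment at most $(\beta+3)v^2$.

If $0\le\rho\le1$, a fraction $\gtrsim n^{-1/2}$ of the eigenvalues satisfy $x_j\le1/(2n)$, and each has inner sum at least $n/4$. For any other $\rho$, at least a third of the eigenvalues satisfy $x_j\ge2$, and each has inner sum at least $n$. In both cases $v\gtrsim\sqrt n$, so (EC.1) gives $\mathbb E|X_n^i|\gtrsim n^{1/4}$ in every window. ∎
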